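# Internal Degrees Remove the Phase Transition in Spectral Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hero showed that when two arbitrary subnetworks are joined by random external edges, the Fiedler vector stops detecting them once the edge probability passes a critical value. We ask how much must be known about the subnetworks for this phase transition to disappear, and show that their degrees are enough. The community vector is an exact null vector of a shifted signless Laplacian, and we prove that it spans the null space with high probability. This holds for all connected subnetworks of maximum degree $d$ once the mean external degree is large compared with $\log d$, and up to edge probability $1-O(\log n/n)$. No spectral gap or density contrast is needed. In particular, regular subnetworks are recovered exactly at every density in this range. For bounded degrees, a polynomial-time algorithm mislabels only a bounded number of nodes, and its failure exponent has the optimal order. We also determine the order of the best possible error when the degrees are known only approximately.

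## I. Introduction

Community detection seeks the groups of nodes from which a network was assembled. Spectral methods answer with an eigenvector, and their guarantees usually require its eigenvalue to be well separated from the rest of the spectrum. This paper concerns a setting where no separation is needed.

Take two disjoint subnetworks with $n_1$ and $n_2$ nodes and graph Laplacians $L_1$ and $L_2$. Join each pair of nodes from different subnetworks independently with probability $p$. Let $A$ and $D$ be the adjacency and degree matrices of the resulting network. Chen and Hero [1] analyzed the Fiedler vector of $D-A$ in this model. They found that detection collapses at a critical value of $p$ which is at most
$$p_{\rm UB}=\frac{\min\{\lambda_2(L_1),\lambda_2(L_2)\}}{\min\{n_1,n_2\}}.$$

Some barrier is unavoidable. If both subnetworks are Erdős–Rényi graphs of density $p$, then so is the whole network. But what enables these subnetworks to hide? Could two *regular* graphs of density $p$ do the same? More generally, can any subnetworks be hidden from an observer who knows the *internal degree* $h_v$ of each node, that is, its degree before the external edges were added?

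We answer these questions by analyzing the following method.

1. Form the signless Laplacian $Q=D+A$ and the matrix $H=\mathrm{diag}(h)$.
2. Compute the null space of $Q-2H$.
3. Output a vector of this space whose entries are all $\pm1$.

For $d$-regular subnetworks, step 2 computes the eigenspace of $Q$ for the eigenvalue $2d$.

In this paper we prove that the method succeeds on both sides of the critical value, whatever the algebraic connectivities are. We then show that hiding a constant fraction of the nodes requires degree uncertainty of the same order as in the Erdős–Rényi example.

## II. Related Works

The analysis of [1] was extended to several communities in [2]. For arbitrary communities joined by random edges, Makarychev, Makarychev and Vijayaraghavan [3] recover the partition approximately when the communities expand well relative to the cut. Exact recovery by spectral clustering is proved in [4] when the algebraic connectivities exceed the largest external degree by a factor of order $\log n$. It is proved in [5] when the minimum degree and the spectral gap are at least a constant times $np+\sqrt n$. These results need no degree information, and [5] allows an adversary to add internal edges afterwards. All of them require the planted cut to be sparse relative to the communities. Our results impose no such requirement.

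In the stochastic block model, exact recovery needs logarithmic degrees [6]. The side information usually studied there consists of noisy labels or features [7], [8].

The closest work concerns the regular, or equitable, block model. There both communities *and* the cut are uniformly random regular graphs, so the partition is an exact eigenvector of $A$. Brito et al. [9] proved uniqueness of the partition for large degrees, and efficient recovery when its eigenvalue lies outside the bulk. Barucca [10] proposed locating this eigenvector inside the bulk and conjectured that recovery has no transition. Bandeira et al. [11] noted that such algorithms are vulnerable to noise. The idea of using an exact interior eigenvector comes from these papers. Here the communities are worst-case graphs, the cut is irregular, and the partition is not equitable. A mod 2 form of our linear system underlies Gallai's theorem on even subgraphs [12].

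Our proofs borrow from the singularity theory of random matrices. We treat null vectors of small support separately, as in [13]–[15]. We also reshuffle the neighbors of two nodes, a device used for regular digraphs in [16] and for Laplacians in [17]. The additional difficulties here are an arbitrary deterministic summand and, in the sparse case, linearly many nodes that meet no random edge.

## III. Network Model and Detection Beyond the Critical Value

Fix $\beta\in(0,1/2]$. The node set $V$ has two *sides* $V_1,V_2$ of sizes $n_1,n_2\ge\beta n$, where $n=n_1+n_2$. As in [1],
$$A=\begin{bmatrix}A_1&C\\ C^T&A_2\end{bmatrix},$$
where the entries of $C$ are independent Bernoulli($p$) variables. The graphs $A_1,A_2$ are deterministic. Random subnetworks independent of $C$ are covered by conditioning. Put
$$\kappa=n\min\{p,1-p\}.$$
Throughout, $K$ is a large constant and $\gamma$ is a small positive constant, both depending only on $\beta$.

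Let $u$ equal $1$ on $V_1$ and $-1$ on $V_2$, and let $\Sigma=\mathrm{diag}(u)$. Let $L_{\rm in}=L_1\oplus L_2$, and let $L_{\rm ex}$ be the Laplacian of the external edges. Conjugation by $\Sigma$ changes the sign of $C$, so
$$\Sigma(Q-2H)\Sigma=L_{\rm ex}-L_{\rm in}=:M. \tag{1}$$
Since $M\mathbf 1=0$, we have $(Q-2H)u=0$ for every realization of $C$.

For a labeling $z\in\{\pm1\}^V$, let $h(z)_v$ count the neighbors of $v$ that share its label. Then $(Qz)_v=2h(z)_vz_v$. If $z$ differs from $u$ exactly on the set $S$, then (1) gives
$$\|h(z)-h\|_2=\|M\mathbf 1_S\|_2. \tag{2}$$
Errors are counted up to a global sign, so we always take $|S|\le n/2$.

The issue is whether $M$ has other null vectors. It is generally indefinite, and zero may lie in the middle of its spectrum. We work under either of two conditions.

**(A)** Both subnetworks are connected with maximum degree at most $d$, $p\le1/2$, and $\kappa\ge K\log(2d)$.

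**(B)** The subnetworks are arbitrary and $\kappa\ge K\log n$.

For connected subnetworks, these cover the whole range $K\log(2d)/n\le p\le 1-K\log n/n$.

**Theorem 1.** *Under (A) or (B), the null space of $Q-2H$ is spanned by $u$ with probability at least $1-\kappa^{-\gamma}$. In particular, if both subnetworks are $d$-regular, then with this probability $2d$ is a simple eigenvalue of $D+A$ with eigenvector $u$.*

A short search makes failure much rarer. Compute the null space by Gaussian elimination over the rationals, and give up if its dimension $k$ exceeds $3\log_2n$. Otherwise, choose $k$ coordinates that determine a null vector and try all $2^k$ sign patterns on them. This implements step 3 in polynomial time.

**Theorem 2.** *(a) Under (A) or (B), for every integer $t\ge1$, the search returns a labeling with fewer than $t$ errors with probability at least $1-e^{-\gamma\kappa t}-n^{-10}$.*

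*(b) Under (B), suppose that both subnetworks are regular, with unknown and possibly different degrees. A polynomial-time algorithm given only $A$ recovers the partition exactly with probability at least $1-n^{-8}$.*

For connected subnetworks of bounded degree and $p\le 1/2$, exact recovery therefore holds with high probability whenever $np\to\infty$, however slowly.

The proofs have three stages. Appendix A shows that null vectors rarely have small support. Appendix B reshuffles external edges to show that the nullity has an exponential tail. Appendix C lowers the nullity to one by comparing the network with the same network minus an edge. Theorem 2 is proved in Appendix D.

## IV. Upper and Lower Bounds on the Detection Error

We first allow the degrees to be inexact.

**Theorem 3.** *Let the subnetworks be arbitrary and let $\kappa\ge K$. With probability at least $1-n^{-\gamma}$, the following holds for all $\sigma\ge0$ and all $\hat h$ with $\|\hat h-h\|_2^2\le\sigma^2n$. Every labeling that minimizes $\|h(z)-\hat h\|_2$ mislabels a fraction of the nodes that is at most*
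$$K\sigma^2/\kappa+e^{-\gamma\kappa}.$$

The proof is in Appendix D. Taking $\hat h$ constant covers nearly regular subnetworks of known mean degree. We do not claim that this estimator can be computed in polynomial time.

The term $\sigma^2/\kappa$ has the right order. Let $n_1=n_2$, and assign an even number $m\le n/2$ of *neutral* nodes to the sides by a uniformly random balanced split. Fix the sides of the other nodes and the internal edges among them. Make every pair containing a neutral node an edge independently with probability $p$.

Neither $A$ nor $\hat h=\mathbb E[h\mid\text{split}]$ carries information about the split. Summing variances gives $\mathbb E\|\hat h-h\|_2^2\le m\kappa$, which corresponds to $\sigma^2/\kappa=m/n$. Yet every estimator makes at least $m/2-O(\sqrt m)$ errors in expectation.

The following graphs illustrate Theorems 1 and 2 and their sharpness. In each case $n_1=n_2$.

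- **Cycles.** Here $p_{\rm UB}=O(n^{-3})$. Our method uses the eigenvalue $4$ of $D+A$ and applies for all $K\log 4/n\le p\le1-K\log n/n$.

- **Stochastic block model.** If all three edge probabilities equal $p$, the network is independent of the partition. Under (B), the internal degrees nevertheless allow exact recovery.

- **Combs.** Let each subnetwork be a path with one leaf attached to each of its nodes, and assume (A). Take leaves $a\in V_1$, $b\in V_2$ with parents $a',b'$. With probability $p^2(1-p)^{n-3}$, the only external edges at $a$ and $b$ are $ab'$ and $a'b$. These probabilities sum to $\mu=e^{-\Theta(\kappa)}$. Two such events have joint probability at most four times the product, so their union has probability at least $\mu-2\mu^2\ge\mu/2$.

  On this union, exchanging $a$ and $b$ gives another split into two combs with the same $h$ and the same cut size. If the nodes are named at random, the two splits are equally likely given $(A,h)$. Every algorithm thus fails with probability at least $\mu/4$, so the exponent $\gamma\kappa$ for exact recovery in Theorem 2(a) has the optimal order.

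- **Stars with two hubs.** Let each subnetwork consist of two nonadjacent hubs joined to all its other nodes, and let $np=\frac12\log n$. Suppose $vw$ joins non-hubs $v\in V_1$, $w\in V_2$ and is the only external edge at both ends. Then $M(e_v-e_w)$ is a fixed vector supported on the hubs, so the nullity is at least the number of such edges. That number has mean $(1+o(1))\kappa\sqrt n/4$. It concentrates, because two such events have joint probability at most $(1-p)^{-2}$ times the product. Hence $\log(2d)$ in Theorem 1 cannot be replaced by $o(\log d)$.

## V. Conclusion

Throughout the range of (A) and (B), random external edges cannot hide two subnetworks whose degrees are known. A single null vector of a shifted signless Laplacian gives the partition. The constants in our proofs are not optimized. Efficient recovery from inexact degrees, and the range $\kappa<K\log(2d)$, are not settled here.

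## VI. Appendix

We prove the lemmas for $M=L_{\rm ex}+B$. Under (A), $B=-L_{\rm in}$. Under (B), $B$ may be *any* deterministic real symmetric matrix. If $p>1/2$, complement $C$ and replace $M$ by $-M$, which has the same form. We may therefore assume $p\le1/2$ and $\kappa=np$. The indicator of the external edge $vw$ is written $C_{vw}=C_{wv}$.

Define $\epsilon\in(0,1)$ by $\epsilon\log(e/\epsilon)=\beta/128$, and put
$$\delta=\beta\epsilon/4,\qquad \eta=\delta^3/2,\qquad k_0=\lceil2/\eta\rceil,\qquad s=k_0+3 .$$
Implied constants depend only on $\beta$, and $\gamma$ may decrease from line to line. The constant $K$ is chosen last, so $\kappa$ and $n\ge2\kappa$ are as large as needed.

We use two elementary facts. First, if $\xi_1,\dots,\xi_m$ are independent Bernoulli($p$) variables and all $a_i\ne0$, then for every $b$,
$$\Pr\Big(\sum a_i\xi_i\ne b\Big)\ge\tfrac12\big(1-(1-2p)^m\big)\ge\tfrac14\min\{1,2pm\}. \tag{3}$$
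Indeed, each $\xi_i$ can be generated as a fair coin with probability $2p$, and as zero otherwise.

Second, if $|S|\le n/2$ and $V_1$ denotes the side in which $S$ is denser, then
$$|S\cap V_1|\ge\beta|S|,\qquad |V_2\setminus S|\ge\beta n/2. \tag{4}$$

### A. Proof that small supports are rare

**Lemma 1.** *Fix $W\subset V$ with $|W|\le s$, and let $r\ge1$. Except with probability $e^{-\gamma\min\{n,\kappa r\}}$, no vector $x$ with $Mx=0$ outside $W$ has support size in $[r,\epsilon n]$.*

*Proof.* It suffices to prove the bound $e^{-\gamma\min\{n,\kappa t\}}$ for each support size $t\le\epsilon n$, and then sum.

*Case 1: $\log(en/t)\le\beta\kappa/128$.* Fix a candidate support $T$, and name the sides so that $|T\cap V_1|\ge t/2$. Each of the $N\ge\beta n/2$ nodes $w\in V_2\setminus(T\cup W)$ imposes on $x\in\mathbb R^T$ the equation
$$\sum_{v\in T\cap V_1}C_{vw}x_v=(Bx)_w .$$
These equations are independent, and we reveal them one at a time. While the solution space contains a vector with support $T$, the next equation lowers its dimension with conditional probability at least $a=\frac14\min\{1,pt\}$, by (3).

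If such a vector survives, fewer than $t$ drops have occurred. Since $Na\ge\frac\beta8\min\{n,\kappa t\}\ge2t$, this has probability at most
$$\Pr(\mathrm{Bin}(N,a)<t)\le \exp\big(-\tfrac{\beta}{64}\min\{n,\kappa t\}\big).$$
There are at most $(en/t)^t\le\exp(\frac\beta{128}\min\{n,\kappa t\})$ choices of $T$, which gives the bound.

Under (B), Case 1 covers every $t$. Under (A), it covers $t>n/\Lambda$, where $\Lambda=\kappa^2(d+1+s)$.

*Case 2: (A) holds and $t\le n/\Lambda$.* Distances and neighborhoods in this case refer to internal edges. Split $T$ into *clusters*, the components obtained by linking nodes of $T$ at distance at most two. Distinct clusters have disjoint closed neighborhoods. Call a cluster *free* if its closed neighborhood avoids $W$, and let $m$ be the number of free clusters.

Let $\Gamma$ be the union of $W$ and all these neighborhoods, so $|\Gamma|\le\Lambda t/\kappa^2\le n/\kappa^2$. Call an external edge *active* if it meets $T$. If $T$ is the support of a vector $x$ as in the lemma, two conditions hold.

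(i) No node outside $\Gamma$ meets exactly one active edge. Otherwise $Mx$ would be nonzero there.

(ii) The number $Y$ of incidences between active edges and $\Gamma$ is at least $2m$.

To prove (ii), let $x'$ be the restriction of $x$ to a free cluster. It is nonconstant on a connected subnetwork, so $L_{\rm in}x'\ne0$. The entries of $L_{\rm in}x'$ sum to zero, so it is nonzero at two or more nodes of the cluster's closed neighborhood. At these nodes $L_{\rm ex}x=L_{\rm in}x=L_{\rm in}x'\neq0$, so each meets an active edge.

Put $\theta=\sqrt{n/(\Lambda t)}\ge1$. For fixed $T$, conditions (i) and (ii) have probability at most $\theta^{-2m}\,\mathbb E[\theta^Y\mathbf 1_{\rm (i)}]$, and this expectation factorizes. The possible active edges inside $\Gamma$ contribute at most $\exp(p\theta^2t|\Gamma|)\le e^t$.

For $w\notin\Gamma$, let $t_w$ count the nodes of $T$ on the side opposite to $w$. Since $(pt\theta)^2\le t/n\le1$, the factor of $w$ is at most
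$$e^{-pt_w}+\sum_{j\ge2}\frac{(pt\theta)^j}{j!}\le e^{-pt_w}+\frac tn\le \exp\Big(-pt_w+\frac{et}{n}\Big).$$
Also $\sum_{w\notin\Gamma}t_w\ge t\beta n/2$. The probability for fixed $T$ is therefore at most $(\Lambda t/n)^me^{4t-\beta\kappa t/2}$.

To count the sets $T$, choose a root in each cluster. There are at most $n^m/m!$ choices for the free roots. The other roots can be taken within distance one of $W$, which gives at most $(sd+s+1)^t$ choices. There are at most $2^t$ choices of cluster sizes. A rooted cluster of size $j$ is traced by a walk of $2(j-1)$ steps in a graph of degree at most $d^2$, so it has at most $d^{4j}$ possibilities.

Since $\sum_{m\le t}(\Lambda t)^m/m!\le(e\Lambda)^t$, the total probability is at most
$$\big[2e^5d^4(sd+s+1)\Lambda\big]^t e^{-\beta\kappa t/2}\le e^{-\beta\kappa t/4},$$
where we used $\kappa\ge K\log(2d)$. ∎

### B. Proof that the nullity has an exponential tail

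For $w,w'$ on the same side, let $\Delta(w,w')$ be the set of nodes on the other side adjacent to exactly one of them. Call $x$ *sensitive* at $(w,w')$ if $x_w=x_{w'}$ and $x_v\ne x_w$ for at least $\delta\kappa$ nodes $v\in\Delta(w,w')$.

**Lemma 2.** *With probability at least $1-e^{-n}$, there are at most $\kappa n$ external edges and the following holds. For every set $X$ in one side with $|X|\ge\beta\epsilon n$, all but $n^2/\sqrt\kappa$ ordered pairs $(w,w')$ from the other side satisfy*
$$|\Delta(w,w')\cap X|\ge2\delta\kappa. \tag{5}$$
*Pairs with $w=w'$ are counted among the failures.*

*Proof.* The edge count follows from Chernoff's bound. For $w\ne w'$, the left side of (5) is binomial with mean at least $4\delta\kappa$. Thus (5) fails with probability at most $e^{-\delta\kappa/2}$, independently for disjoint pairs.

Split the unordered pairs of a side into at most $n$ matchings. A given matching has at least $n/(4\sqrt\kappa)$ failures with probability at most $2^ne^{-\delta\sqrt\kappa\, n/8}$. Take a union bound over $X$ and the matchings. The number of ordered failures is then at most $n^2/(2\sqrt\kappa)+n\le n^2/\sqrt\kappa$. ∎

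Fix $m$ disjoint pairs $(w_j,w_j')$ in one side. Put $f_j=e_{w_j}-e_{w_j'}$ and $F=\{x:f_j^Tx=0\text{ for all }j\}$. Let $\mathcal F$ be generated by the sums $C_{w_jv}+C_{w_j'v}$ and by the entries of $C$ that do not involve these pairs. The identity
$$y^TL_{\rm ex}x=\sum_{v\in V_1,\,w\in V_2} C_{vw}(y_v-y_w)(x_v-x_w)$$
shows that the form $y^TMx$ on $F\times F$ is determined by $\mathcal F$. So are the sets $\Delta(w_j,w'_j)$.

**Lemma 3.** *Let $\mathcal R\subset F$ be determined by $\mathcal F$, and let $g$ be a fixed vector. Consider the event that $\mathcal R$ contains a vector sensitive at all $m$ pairs, and that $f_j^T(Mx-g)=0$ for all $x\in\mathcal R$ and all $j$. This event has probability at most $(\delta\kappa)^{-m/2}$.*

*Proof.* Condition on $\mathcal F$ and choose such a sensitive $x$. Then
$$f_j^TL_{\rm ex}x=\sum_{v\in\Delta(w_j,w_j')}(C_{w_jv}-C_{w_j'v})(x_{w_j}-x_v),$$
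and all the differences $C_{w_jv}-C_{w_j'v}$ are independent uniform signs. By the Erdős–Littlewood–Offord inequality [18], a sum of $N$ nonzero numbers with independent uniform signs takes any given value with probability at most $N^{-1/2}$. Multiply these bounds over $j$. ∎

Call a same-side pair $(w,w')$ *good* for a subspace $\mathcal U$ if $\mathcal U$ contains both a vector sensitive at $(w,w')$ and a vector $y$ with $y_w\ne y_{w'}$.

**Lemma 4.** *Assume the event of Lemma 2. Suppose that $\dim\mathcal U\ge r+k_0$, where $r\ge1$, and that no vector of $\mathcal U$ has support size in $[r,\epsilon n]$. Then at least $\delta^2n^2$ ordered pairs are good for $\mathcal U$.*

*Proof.* The support of a subspace is the union of the supports of its vectors, and a generic vector attains it. Whenever a subspace of codimension at most two has support smaller by more than $\eta n$, replace $\mathcal U$ by that subspace. This happens at most $1/\eta$ times. The final space has dimension at least $r$, so its support $T$ has $|T|\ge r$, and hence $|T|>\epsilon n$.

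Let $\phi_v$ be the functional $x\mapsto x_v$ on the final space. Considering the subspace $\{x_v=x_w=0\}$ gives
$$\big|\{w'\in T:\phi_{w'}\in\mathrm{span}(\phi_v,\phi_w)\}\big|\le\eta n\quad\text{for all }v,w. \tag{6}$$

Name the sides so that $|T\cap V_1|\ge\epsilon n/2$. By (6), each class of nodes of $T$ with equal $\phi$ has size at most $\eta n$. Divide these classes into two groups, each containing at least $\epsilon n/5$ nodes of $V_1$. One group, $S$, contains at most half of $V_2$. Put $Y=S\cap V_1$ and $X=V_2\setminus S$. Then $\phi_v\ne\phi_w$ for all $v\in X$ and $w\in Y$.

Call $(v,w,w')\in X\times Y\times Y$ *flat* if $v\in\Delta(w,w')$ and $\phi_v,\phi_w,\phi_{w'}$ are affinely dependent. A flat triple contains an external edge, and by (6) that edge leaves at most $\eta n$ choices for the third node. So there are at most $2\eta\kappa n^2$ flat triples. Consequently, at most $\delta^2n^2$ pairs $(w,w')$ lie in $\delta\kappa$ or more of them.

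Discard these pairs and those that fail (5). At least $(\epsilon^2/25-\delta^2-\kappa^{-1/2})n^2\ge\delta^2n^2$ pairs of $Y\times Y$ remain. For each of them, at least $\delta\kappa$ nodes $v\in\Delta(w,w')$ make $\phi_v-\phi_w$ and $\phi_{w'}-\phi_w$ linearly independent. Hence $\phi_w\ne\phi_{w'}$, and a generic vector of the space with $x_w=x_{w'}$ is sensitive. ∎

For $W\subset V$, let $F_W$ be the space of vectors constant on $W$, and define
$$\mathcal N_W=\{x\in F_W:\ y^TMx=0\text{ for all }y\in F_W\}.$$
Then $\mathcal N_\emptyset=\ker M$, and $Mx$ vanishes outside $W$ for every $x\in\mathcal N_W$.

**Lemma 5.** *For fixed $W$ with $|W|\le s$ and every integer $1\le\ell\le\sqrt n$,*
$$\Pr(\dim\mathcal N_W\ge2\ell+k_0)\le\kappa^{-\gamma\ell}.$$

*Proof.* Let $\mathcal E$ be the event that $\dim\mathcal N_W\ge2\ell+k_0$ and that the conclusions of Lemma 1, with $r=\ell$, and Lemma 2 hold. Independently of $C$, draw $\ell$ independent uniform pairs $(w_j,w_j')\in V\times V$, and put $f_j=e_{w_j}-e_{w_j'}$. Let
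$$\mathcal U_j=\{x\in\mathcal N_W: f_i^Tx=0\text{ for all }i\ne j\}.$$
Call $j$ *useful* if its pair is good for $\mathcal U_j$ and is disjoint from $W$ and from the other pairs.

On $\mathcal E$ we have $\dim\mathcal U_j\ge\ell+k_0$. Given $C$ and the other pairs, Lemma 4 shows that $j$ is useful with probability at least $\delta^2-2(2\ell+s)/n\ge\delta^2/2$. So with probability at least $\delta^2/4$, at least $\delta^2\ell/4$ indices are useful. In that case some set $J$ of $m=\lceil\delta^2\ell/8\rceil$ useful pairs lies in one side. It has two properties.

(i) The functionals $f_j^T$, $j\in J$, are linearly independent on $\mathcal N_W$. Indeed, each is nonzero on a vector annihilated by the others.

(ii) Some vector of $\mathcal N_W$ is sensitive at every pair of $J$. A generic combination of the individual sensitive vectors will do.

Now fix the pairs and a set $J$ of $m$ disjoint pairs in one side, avoiding $W$. We bound the probability over $C$ of (i) and (ii). Define $F$ from $J$, and put
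$$\mathcal R=\{x\in F\cap F_W:\ y^TMx=0\text{ for all }y\in F\cap F_W\}.$$
This space is determined by $\mathcal F$.

Property (i) gives $F_W=(F\cap F_W)+\mathcal N_W$. Since $M$ is symmetric, every $x\in\mathcal R$ is orthogonal to both summands under the form $y^TMx$. Hence $\mathcal R=F\cap\mathcal N_W$. Lemma 3 with $g=0$ now bounds the probability of (i) and (ii) by $(\delta\kappa)^{-m/2}$.

Summing over $J$ gives
$$\Pr(\mathcal E)\le\frac4{\delta^2}\binom\ell m(\delta\kappa)^{-m/2}\le\frac4{\delta^2}\Big(\frac{8e}{\delta^2\sqrt{\delta\kappa}}\Big)^m\le\kappa^{-m/4}.$$
Adding the failure probabilities of Lemmas 1 and 2 completes the proof. ∎

### C. Proof of Theorem 1

Here $M\mathbf 1=0$, also after complementing $C$. By (1), we must show that $\ker M$ consists of the constant vectors. Choose $\rho=\kappa^{-\gamma}\ge\kappa^{-1/2}$ so that the bounds of Lemmas 1, 2, 3 and 5, with $r=m=\ell=1$, are all $O(\rho)$. Put $\alpha=\rho^{1/(s+1)}$.

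On the range of $M$, define $\langle f,g\rangle=f^Tx$, where $Mx=g$. This is a well-defined symmetric bilinear form.

*Step 1: null pairs.* Call a pair of distinct nodes $w,w'$ on one side *null* if $f=e_w-e_{w'}$ lies in the range of $M$ and $\langle f,f\rangle=0$.

Suppose all pairs in an $s$-set $W$ are null. By polarization, the form vanishes on the span of their differences. The preimages of these differences are therefore constant on $W$ and belong to $\mathcal N_W$. Thus $\dim\mathcal N_W\ge s-1=k_0+2$, which has probability $O(\rho)$ by Lemma 5. The number $N_0$ of ordered $s$-tuples whose pairs are all null thus has mean $O(\rho n^s)$.

*Step 2: level sets.* Fix $v\ne v'$ and put $g=e_v-e_{v'}$. We claim that
$$\Pr(\text{some solution of }Mx=g\text{ is constant on at least }\alpha n\text{ nodes of one side})=O(\alpha). \tag{7}$$

Call a same-side pair $(w,w')$ *exceptional* if it is not null and some solution $x$ of $Mx=g$ is sensitive at it. For this one pair, put
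$$\mathcal R=\{x'\in F:\ y^T(Mx'-g)=0\text{ for all }y\in F\}.$$
This set is determined by $\mathcal F$. If the pair is exceptional, then $x\in\mathcal R$, and every $x'\in\mathcal R$ satisfies $M(x'-x)=a(e_w-e_{w'})$ for some $a$. Since $x'-x\in F$ and the pair is not null, $a=0$. So all of $\mathcal R$ solves $Mx'=g$, and Lemma 3 applies. The number $N_1$ of exceptional ordered pairs therefore has mean $O(\rho n^2)$.

Now assume the event in (7), and the conclusions of Lemma 1, with $W=\{v,v'\}$ and $r=1$, and Lemma 2. Subtract a constant so that $x$ vanishes on the given level set. As $x\neq0$, its support has more than $\epsilon n$ nodes.

There are then sets $Z$ and $X$ on opposite sides, with $|Z|\ge\alpha n$ and $|X|\ge\epsilon n/2$, such that $x$ is zero on $Z$ and nonzero throughout $X$. Indeed, if the side opposite to the level set contains at least $\epsilon n/2$ support nodes, take $Z$ to be the level set. Otherwise that side contains at least $\beta n/2\ge\alpha n$ zeros, which we take as $Z$.

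Every pair from $Z$ that satisfies (5) is null or exceptional. Counting the tuples in $Z^s$ gives
$$(\alpha n)^s\le N_0+s^2n^{s-2}\big(N_1+n^2/\sqrt\kappa\big).$$
The right side has mean $O(\rho n^s)$. By Markov's inequality, this event has probability $O(\rho\alpha^{-s})=O(\alpha)$, which proves (7).

*Step 3: critical pairs.* For $v\in V_1$ and $w\in V_2$, put $b_{vw}=e_v-e_w$. Call $(v,w)$ *critical* if $b_{vw}$ lies in the range of $M$ and $\langle b_{vw},b_{vw}\rangle=-1$. Let $N_2$ count the critical pairs.

Suppose $v\ne v'$ and both $(v,w)$ and $(v',w)$ are critical. Then $g=e_v-e_{v'}=b_{vw}-b_{v'w}$ lies in the range. Every solution of $Mx=g$ satisfies
$$x_v+x_{v'}-2x_w=\langle b_{vw}+b_{v'w},\,b_{vw}-b_{v'w}\rangle=0 .$$
So $x$ is constant on the set of all such $w$. By (7), this set has expected size $O(\alpha n)$. The Cauchy–Schwarz inequality gives
$$\mathbb EN_2^2\le n\sum_{v,v'\in V_1}\mathbb E\,\big|\{w:(v,w),(v',w)\text{ critical}\}\big|=O(\alpha n^4),$$
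where the terms with $v=v'$ contribute at most $n^3$. Hence $\mathbb EN_2=O(\sqrt\alpha\,n^2)$.

*Step 4: deleting an edge.* Call an external edge $vw$ *separated* if some $x\in\ker M$ has $x_v\ne x_w$. Scale such an $x$ so that $b_{vw}^Tx=-1$. Then $(M-b_{vw}b_{vw}^T)x=b_{vw}$, so $(v,w)$ is critical once the edge is deleted. Therefore
$$\Pr(vw\text{ is a separated edge})\le p\Pr\big((v,w)\text{ critical}\mid C_{vw}=0\big)\le2p\Pr\big((v,w)\text{ critical}\big).$$
The expected number of separated edges is thus $O(\sqrt\alpha\,\kappa n)$.

Suppose finally that $\ker M$ contains a nonconstant $x$, and that the conclusions of Lemma 1, with $W=\emptyset$ and $r=1$, and Lemma 2 hold. Every level set of $x$ then misses more than $\epsilon n$ nodes. So some union $S$ of level sets has $\epsilon n\le|S|\le n/2$.

Name the sides as in (4), and put $X=S\cap V_1$. Any two nodes of $V_2$ with fewer than $\delta\kappa$ neighbors in $X$ violate (5), so there are at most $n\kappa^{-1/4}$ such nodes. Hence at least $\beta\delta\kappa n/4$ edges join $X$ to $V_2\setminus S$, and all of them are separated. Markov's inequality gives
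$$\Pr(\dim\ker M\ge2)=O(\rho+\sqrt\alpha).$$
This is at most $\kappa^{-\gamma}$ after decreasing $\gamma$. ∎

### D. Proof of Theorems 2 and 3

The next lemma requires only that $\kappa$ exceed a large constant.

**Lemma 6.** *There is $\gamma_1=\gamma_1(\beta)>0$ with the following property. Assign a deterministic vector $b_S$ to each $S\subset V$. Let $1\le t\le n/2$ satisfy $\log(en/t)\le\gamma_1\kappa$. Except with probability $e^{-\gamma\min\{n,\kappa t\}}$, every $S$ of size $t$ satisfies*
$$\|L_{\rm ex}\mathbf 1_S-b_S\|_2^2\ge\gamma_1\kappa t .$$

*Proof.* Fix $S$ and use (4). The $N\ge\beta n/2$ entries of $-L_{\rm ex}\mathbf 1_S$ on $V_2\setminus S$ are independent binomials with mean at least $\beta pt$. Their atoms have size $O((pt)^{-1/2})$.

We can thus choose constants $\tau>0$ and $\mu_0\ge1$ so that, if $pt\ge\mu_0$, each entry lies within $\tau\sqrt{pt}$ of any prescribed value with probability at most $2^{-10/\beta}$. At least half of the entries do so with probability at most $2^{N}2^{-5N/\beta}\le4^{-n}$. Otherwise the squared norm is at least $\beta\tau^2\kappa t/4$. A union bound over the at most $2^n$ sets settles this case.

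If $pt<\mu_0$, then by (3) each entry is at distance at least $1/2$ from its prescribed value with probability at least $a=\beta pt/(4\mu_0)$. By Chernoff's bound, the squared norm is at least $Na/8$, except with probability $e^{-Na/8}$. Here $Na/8\ge\beta^2\kappa t/(64\mu_0)$, and there are at most $e^{\gamma_1\kappa t}$ sets. It suffices to take $\gamma_1=\min\{\beta\tau^2/4,\ \beta^2/(128\mu_0)\}$. ∎

*Proof of Theorem 2(a).* Apply Lemma 5 with $W=\emptyset$ and $\ell=\lceil\log_2n\rceil$. The nullity exceeds $3\log_2n$ with probability at most $n^{-11}$. Otherwise the search returns a labeling, because $u$ is a solution. Its error set $S$ satisfies $M\mathbf 1_S=0$.

Lemma 1 excludes $t\le|S|\le\epsilon n$. Lemma 6, with $b_S=-B\mathbf 1_S$, excludes $\epsilon n<|S|\le n/2$. Their failure probabilities sum to at most $e^{-\gamma\kappa t}+e^{-\gamma n}$. ∎

*Proof of Theorem 2(b).* A labeling $z$ induces an $a_1$-regular graph on its positive part and an $a_2$-regular graph on its negative part exactly when
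$$\big(Q-(a_1+a_2)I\big)z=(a_1-a_2)\mathbf 1 . \tag{8}$$
Run the search on the affine solution space of (8) for every $(a_1,a_2)\in\{0,\dots,n-1\}^2$, and output any labeling found.

After conjugation by $\Sigma$, each coefficient matrix is $L_{\rm ex}$ plus a deterministic symmetric matrix. By Lemma 5, all of them have nullity at most $3\log_2n$, except with probability $n^{-9}$. In particular, $u$ is found.

Let $z\ne\pm u$ solve one of the systems. Replacing $(z,a_1,a_2)$ by $(-z,a_2,a_1)$ if necessary, write $z=\Sigma(\mathbf 1-2\cdot\mathbf 1_S)$ with $1\le|S|\le n/2$. Then (8) prescribes a deterministic value for $L_{\rm ex}\mathbf 1_S$. Under (B), Lemma 6 applies to every size. So such a $z$ exists with probability at most $n^3e^{-\gamma\kappa}\le n^{-9}$. ∎

*Proof of Theorem 3.* A minimizer $z$ satisfies $\|h(z)-h\|_2\le2\sigma\sqrt n$. By (2), its error set obeys $\|M\mathbf 1_S\|_2^2\le4\sigma^2n$.

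Put $t_*=ne^{1-\gamma_1\kappa}$, and apply Lemma 6 to all sizes $t\ge\max\{1,t_*\}$. Either $|S|<t_*$, or $\gamma_1\kappa|S|\le4\sigma^2n$. This gives the stated error bound. The failure probability is at most $n^{-\gamma}$, because either $\kappa\ge(\log n)/(2\gamma_1)$ or $t_*\ge\sqrt n$. ∎
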